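# Characterizing the variation of information – a proof by subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Meilă's characterization of the variation of information (VI). The theorem concerns criteria for comparing clusterings, defined on finite data sets of all sizes, that are aligned with the lattice of partitions and convexly additive. If the distance from one cluster to $K$ equal clusters is a non-decreasing function $h(K)$ of $K$ alone, then the criterion is a constant multiple of VI. The original proof identifies $h$, reconstructs the criterion through conditional entropies, and obtains an impossibility result for bounded criteria as a consequence. We reverse this order. A criterion whose $h$ is bounded must vanish, and the characterization is this fact applied to a difference of two criteria. We also show that for non-negative criteria the monotonicity of $h$ need not be assumed.

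*Key words:* Axiomatic characterization; Clustering; Entropy; Lattice of partitions; Variation of information

## 1 Introduction

A user who must choose among the many distances between clusterings is helped by knowing which requirements single out each of them. For the variation of information the answer is due to Meilă [6,7]. Up to the unit of measurement, VI is the only criterion that adds up along the lattice of partitions, averages over the clusters being split, and assigns to a split into $K$ equal parts a value that depends only on $K$ and does not decrease with it. This is the main theorem of [7] (Property 13 there, with Property 10 as its normalized form).

The published proof starts from an unknown criterion $d$ and computes its values until VI can be recognized. The computation can be avoided, because the three structural axioms are linear equations. They pass to the difference $d-c\,VI$, and it is easier to show that a solution is zero than to find its formula. For this reason we allow criteria to take negative values.

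Section 2 fixes notation and reviews earlier work. Section 3 defines VI and lists the axioms. Section 4 states the impossibility result and the characterization, and section 5 compares the argument with the original one. Section 6 concludes. The proofs are collected at the end, and none of them relies on a cited result.

## 2 Related work

A *data set* $D$ is a non-empty finite set, with $n$ points. A *clustering* $\mathcal C=\{C_1,\dots,C_K\}$ partitions $D$ into non-empty clusters of sizes $n_1,\dots,n_K$. It is *uniform* if these sizes are equal. We write $\hat 1$ for the clustering with one cluster and $\hat 0$ for the clustering into singletons.

A clustering $\mathcal C'$ *refines* $\mathcal C$ if each of its clusters lies in a cluster of $\mathcal C$. In that case $\mathcal C'_k$ denotes the clustering of $C_k$ formed by the clusters of $\mathcal C'$ inside it. The *meet* $\mathcal C\times\mathcal C'$ of any two clusterings of $D$ consists of the non-empty intersections of a cluster of one with a cluster of the other. Logarithms are in base 2.

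### *2.1 Distances between partitions*

An axiomatic characterization of VI and an impossibility result appeared in [6]. We use the axioms of the journal paper [7], which is the closest earlier work. Its proof derives the equation

$$h(KM)=h(K)+h(M)\qquad\text{for all integers }K,M\ge1, \tag{1}$$

solves it in a separate lemma, and then invokes the normalized form of the theorem. We keep Meilă's derivation of (1).

Rossi [8] studies VI among distances defined by weighted paths in the lattice of partitions, the weights for VI being differences of entropies. We use this standard description to check that VI satisfies the axioms.

### *2.2 Entropy and the logarithm*

Monotone solutions of (1) are multiples of the logarithm. Shannon [9, Appendix 2] showed this by trapping the powers of one integer between those of another, and the lemma in [7] does the same. Erdős [4] proved it with (1) required only for coprime $K,M$. Ansorena and Varona [2] give an elementary proof for the unrestricted equation.

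Subtracting a known solution and showing that a bounded additive remainder vanishes is a classical device for Cauchy's functional equation; see [1] for that theory. Our contribution is to apply it to the entire criterion, so that the function $h$ and the values on all pairs of clusterings are determined in the same step.

## 3 The variation of information

The entropy of a clustering and the variation of information are

$$H(\mathcal C)=\sum_{k}\frac{n_k}{n}\log\frac{n}{n_k},\qquad VI(\mathcal C,\mathcal C')=2H(\mathcal C\times\mathcal C')-H(\mathcal C)-H(\mathcal C'). \tag{2}$$

This is the usual expression $H(\mathcal C)+H(\mathcal C')-2I$ with the mutual information $I=H(\mathcal C)+H(\mathcal C')-H(\mathcal C\times\mathcal C')$ written out.

A *criterion* $d$ assigns a real number to each ordered pair of clusterings of each data set. We do not assume symmetry, non-negativity or the triangle inequality. The structural axioms of [7] are the following, each required on every data set.

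*A1* **Vertical collinearity.** For all $\mathcal C$,
$$d(\hat1,\mathcal C)+d(\mathcal C,\hat0)=d(\hat1,\hat0).$$

*A2* **Horizontal collinearity.** For all $\mathcal C,\mathcal C'$,
$$d(\mathcal C,\mathcal C')=d(\mathcal C,\mathcal C\times\mathcal C')+d(\mathcal C',\mathcal C\times\mathcal C').$$

*A3* **Convex additivity.** Whenever $\mathcal C'$ refines $\mathcal C$,
$$d(\mathcal C,\mathcal C')=\sum_k\frac{n_k}{n}\,d(\hat1,\mathcal C'_k),$$
where the $k$-th term is evaluated on the data set $C_k$.

We say that $d$ has *scale* $h:\{1,2,\dots\}\to\mathbb R$ if $d(\hat1,\mathcal C)=h(K)$ for every uniform clustering with $K$ clusters, on every data set. Axiom A4 of [7] says that $d$ has scale $\log$. The weaker axiom A4.H says that $d$ has some non-decreasing scale.

**Property 1 Existence.** *VI satisfies A1–A3 and has scale $\log$.*

## 4 What the axioms determine

### *4.1 Bounded scales*

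**Property 2 Vanishing.** *Let $d$ satisfy A1–A3 and have a scale $h$, not necessarily monotone. Then $h$ satisfies (1). If $h$ is bounded, then $d$ is identically zero.*

This contains the impossibility result of [7]: no non-zero criterion that satisfies A1–A3 and has a scale is bounded uniformly over all data sets. It also excludes the scale $1-1/K$, which is Property 11 of [7].

### *4.2 Monotone scales*

**Property 3 Characterization (Meilă).** *A criterion $d$ satisfies A1–A3 and has a non-decreasing scale if and only if $d=c\,VI$ for a constant $c\ge0$. In particular, VI is the only criterion that satisfies A1–A3 and has scale $\log$.*

The reason is that, with $c=h(2)$, the scales of $d$ and $c\,VI$ agree at all powers of two. Being monotone, they differ by at most $c$ in between. Property 2 therefore applies to $d-c\,VI$.

### *4.3 Non-negative criteria*

A criterion intended as a distance takes no negative values. For such criteria the monotonicity in A4.H is redundant. This supplement is not needed for Property 3.

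**Property 4** *If $d\ge0$ satisfies A1–A3 and has a scale $h$, then $h$ is non-decreasing, and hence $d=h(2)\,VI$.*

This is the counterpart for clusterings of a theorem of Daróczy and Kátai [3], by which non-negative information functions agree with Shannon's at rational points; see the survey [5]. We prove it directly, by the familiar device of applying a rough inequality to high powers.

## 5 Comparing the two proofs

The proof of the characterization consists of the proofs of Properties 1–3. Apart from the shared derivation of (1), it relates to the proof in [7] as follows.

| Task | In [7] | Here |
|---|---|---|
| VI satisfies the axioms | Splitting formula and a conditional entropy identity (Properties 5 and 6 there) | One difference formula, (3) |
| Controlling $h$ | Exact solution of (1) by a limit of floor and ceiling ratios (Lemma 14 there) | The estimate $\lvert h-c\log\rvert\le c$; bounded solutions of (1) vanish |
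| Passing from $h$ to $d$ | Evaluation of $d$ on four kinds of pairs as entropies and conditional entropies (Property 10 there) | Sums of zeros are zero |
| Impossibility | Consequence of the characterization | Proved first, without monotonicity or logarithms |
| Excluding the scale $1-1/K$ | Separate calculation (Property 11 there) | Special case |

Substituting another proof of the arithmetic lemma, such as that of [2], into the original argument would affect only the second row. Subtraction also removes the reconstruction of $d$, and it needs no division by $c$, so the case $c=0$ is covered with the others. The comparison with powers of two is still Shannon's idea, used here only to obtain a bound.

## 6 Concluding remarks

The characterization of VI follows from its impossibility result, once the latter is stated for signed criteria with bounded scale. Two features of the setting, both present in the proof in [7], are essential.

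First, the existence of a scale cannot be dropped. With $|\mathcal C|$ the number of clusters, the criterion $(2|\mathcal C\times\mathcal C'|-|\mathcal C|-|\mathcal C'|)/n$ is non-zero and bounded by 2. It equals $(|\mathcal C'|-|\mathcal C|)/n$ when $\mathcal C'$ refines $\mathcal C$, and so satisfies A1–A3.

Second, data sets of unbounded size are needed. Let $v(r)$ be the exponent of 3 in the positive rational $r$, and replace $\log$ by $\log+\varepsilon v$ in (2). The proof of Property 1 uses only that the logarithm turns products into sums, so the new criterion satisfies A1–A3 and has scale $\log+\varepsilon v$. For fixed $N\ge3$ and small $\varepsilon>0$, this scale is increasing on $\{1,\dots,N\}$ without being proportional to $\log$ there.

## Proofs

**Proof of Property 1** If $\mathcal C'$ refines $\mathcal C$, their meet is $\mathcal C'$, so

$$VI(\mathcal C,\mathcal C')=H(\mathcal C')-H(\mathcal C)=\sum_k\frac{n_k}{n}\sum_{B\in\mathcal C'_k}\frac{|B|}{n_k}\log\frac{n_k}{|B|}. \tag{3}$$

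Each of A1 and A2 is the sum of two instances of the first equality. Since $H(\hat1)=0$, we have $VI(\hat1,\mathcal C)=H(\mathcal C)$, which is $\log K$ for a uniform clustering. The inner sum in (3) is $H(\mathcal C'_k)=VI(\hat1,\mathcal C'_k)$, which gives A3. ∎

**Proof of Property 2** The clustering $\hat0$ is uniform, so $d(\hat1,\hat0)=h(m)$ on any set of $m$ points. Expanding $d(\mathcal C,\hat0)$ by A3 therefore turns A1 into

$$d(\hat1,\mathcal C)+\sum_k\frac{n_k}{n}\,h(n_k)=h(n). \tag{4}$$

For $K$ clusters of $M$ points each, this is (1).

Now let $h$ be bounded. By (1), $h(n^q)=q\,h(n)$ for all integers $q\ge1$, so $h=0$. Then $d$ vanishes on all pairs $(\hat1,\mathcal C)$ by (4), on all pairs whose second member refines the first by A3, and on all pairs by A2. ∎

**Proof of Property 3** The axioms A1–A3 are linear and homogeneous in $d$. By Property 1, $c\,VI$ satisfies them and has scale $c\log$, which is non-decreasing for $c\ge0$.

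Conversely, let $d$ satisfy A1–A3 with a non-decreasing scale $h$, and put $c=h(2)$. By (1), $h(2^j)=cj$ for all integers $j\ge0$. In particular $c\ge h(1)=0$. If $2^j\le n<2^{j+1}$, then both $h(n)$ and $c\log n$ lie in $[cj,\,c(j+1)]$. Hence

$$|h(n)-c\log n|\le c\qquad\text{for all }n\ge1.$$

The criterion $d-c\,VI$ thus satisfies A1–A3 and has the bounded scale $h-c\log$. By Property 2 it is zero. If $h=\log$, then $c=1$. ∎

**Proof of Property 4** Let $1\le m<n$. Divide $n$ points into as many clusters of size $m$ as possible, leaving fewer than $m$ points as singletons. All terms of (4) are non-negative, and keeping only the clusters of size $m$ gives

$$h(n)\ge\Big(1-\frac mn\Big)h(m).$$

Apply this to $m^q<n^q$, use (1), and divide by $q$. The result is $h(n)\ge\big(1-(m/n)^q\big)h(m)$. Letting $q\to\infty$ gives $h(n)\ge h(m)$, and Property 3 applies. ∎
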